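# A short proof of the spectral density equations for random graphs with topological constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rogers, Pérez Vicente, Takeda and Pérez Castillo used the replica method to obtain self-consistency equations for the spectral density of random graphs with prescribed generalised degrees, with or without communities. We give an elementary proof, based on edge switchings and one inequality for finite matrices. We assume that the distribution of generalised degrees converges together with its mean degree, whose limit is finite and positive. Along every subsequence on which the neighbourhood statistics converge in law, the equations have a unique solution off the real axis and give the limiting spectrum. The original formula follows when these statistics have a deterministic limit, as the replica calculation presupposes. We prove that they do when only the degrees are prescribed, and show by example that in general they need not.

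## 1. Introduction

The eigenvalues of a large dense random matrix are often described by a single universal curve, such as Wigner's semicircle [1]. For sparse matrices, whose study goes back to Rodgers and Bray [2], the spectral density depends on the local structure of the underlying graph and is characterised by an equation for a probability distribution [3, 4].

The ensembles of [5] allow this local structure to be tuned, by fixing the number of walks of each length up to $L$ from every vertex. Rogers, Pérez Vicente, Takeda and Pérez Castillo [6] found equations for their spectral density, and for that of an extension with communities. The derivation uses a functional saddle point, a replica symmetric ansatz and a continuation in the number of replicas. Recent accounts of such methods are given in [7, 8].

We know of no published rigorous proof for these ensembles. The shortest route we know through the literature has three parts.

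1. Identify the neighbourhood statistics by large deviations [9, 10].
2. Obtain a limiting tree from a coloured configuration model, as introduced by Bordenave and Caputo [10]. Maitra [11] treats finitely many vertex types under second moment conditions.
3. Pass from the tree to the spectrum, following Bordenave and Lelarge [12]. Their work, the closest to ours, uses operators on infinite graphs and a truncation of the degrees. It proves uniqueness for one type by contraction and analytic continuation, under a second moment condition. The general theory rests on the essential self-adjointness of unimodular graphs [13].

In this paper we replace the first two parts by two switching arguments, and the third by cutting off one column of a finite resolvent. The same proof covers infinitely many types, infinite degree variance and communities. Its only outside tools are the theorems of Scheffé, Prokhorov and Skorokhod, and the fact that the Stieltjes transform determines a measure.

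The underlying ideas have a history. Switchings are standard in graph enumeration [14]. The passage from multiplicative identities to a product formula is familiar in algebraic statistics [15, 16]. The cut-off is modelled on Weyl's nested discs and Carleman's criterion for Jacobi matrices [17], and a related uniqueness theorem for trees appears in [18]. Our average over roots is a finite form of mass transport [19].

Two suppositions of [6] need care. The first is that one saddle point dominates, which we read as saying that the empirical neighbourhood statistics have a deterministic limit. Our theorems also allow random limits, and give the spectral formula of [6] when the limit is deterministic. The second is that the saddle point is finite. We prove the saddle-point equations with their sums restricted to the neighbourhoods of positive limiting frequency, which leaves the spectral equations unchanged. Both suppositions can fail.

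Section 2 defines the ensembles. Section 3 treats the graph statistics and Section 4 the spectral density. Section 5 gives the two counterexamples, and Section 6 concludes.

## 2. Ensemble definitions

For a simple graph on $\{1,\dots,N\}$ with adjacency matrix $C=(c_{ij})$, put
$$k_i^{(0)}(C)=1,\qquad k_i^{(\ell)}(C)=\sum_j c_{ij}k_j^{(\ell-1)}(C),\qquad \mathbf k_i(C)=\big(k_i^{(1)}(C),\dots,k_i^{(L)}(C)\big).$$
A *type* is a vector $\mathbf k=(k^{(1)},\dots,k^{(L)})$ of non-negative integers. We write $k=k^{(1)}$, $k^{(0)}=1$ and $\bar{\mathbf k}=(k^{(0)},\dots,k^{(L-1)})$.

Prescribe types $\mathbf k_1,\dots,\mathbf k_N$, with empirical distribution $p_N$ and mean degree $c_N$. Fix a symmetric function $Q\ge0$ of two types. The graph is drawn with probability proportional to
$$W_N(C)=\prod_{i<j}\Big[\frac{c_N}{N}Q(\mathbf k_i,\mathbf k_j)\Big]^{c_{ij}}\Big[1-\frac{c_N}{N}Q(\mathbf k_i,\mathbf k_j)\Big]^{1-c_{ij}}\prod_i\delta_{\mathbf k_i(C),\mathbf k_i}.\tag{1}$$
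Throughout, we assume that the brackets are non-negative, that $W_N\not\equiv0$, and that for some probability distribution $p$
$$p_N(\mathbf k)\to p(\mathbf k)\ \text{ for all }\mathbf k,\qquad c_N\to c=\sum_{\mathbf k}k\,p(\mathbf k)\in(0,\infty).\tag{2}$$

To include communities of fixed size $M$, let $\mathcal C$ be the real symmetric matrix with $M\times M$ diagonal blocks $A_i$ and off-diagonal blocks $c_{ij}B_{ij}$. The $A_i$ have law $\nu$. The $B_{ij}=B_{ji}^T$, $i<j$, have a law $\mu$ invariant under transposition. These blocks are independent of each other and of $C$, and have operator norm at most a constant $K$, as adjacency blocks automatically do. The choice $M=1$, $A_i=0$, $B_{ij}=1$ gives $\mathcal C=C$. We write $\rho_N$ for the empirical eigenvalue distribution of $\mathcal C$.

**Stars.** Give vertex $i$ stubs numbered $1,\dots,k_i$. A *wiring* is a pairing of all the stubs that produces a simple graph. Every graph with these degrees comes from $\prod_i k_i!$ wirings, so we may draw a wiring with weight (1).

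A stub has *colour* $(\mathbf k,\mathbf q)$ if its vertex has type $\mathbf k$ and its partner's vertex has type $\mathbf q$. A vertex has *star* $s=(\mathbf k;\mathbf q_1,\dots,\mathbf q_k)$ if its $t$-th stub has colour $(\mathbf k,\mathbf q_t)$ for each $t$. By induction on $\ell$, the constraints in (1) hold if and only if every star obeys
$$\mathbf k=\bar{\mathbf q}_1+\dots+\bar{\mathbf q}_k.\tag{3}$$
Call a star *admissible* if it obeys (3) and all $Q(\mathbf k,\mathbf q_t)>0$. Only these occur. The other factors of (1) depend only on the number of edges between each pair of types. Hence, **given the stars of all vertices, the wiring is uniformly distributed.**

Let $\sigma_N$ be the empirical distribution of the stars. For any distribution $\sigma$ of stars put
$$m(\mathbf k,\mathbf q)=\sum_s\sigma(s)\,\#\{\text{stubs of }s\text{ with colour }(\mathbf k,\mathbf q)\}.$$
This is a Lipschitz function of $\sigma$ in total variation. For $\sigma_N$ we call it $m_N$. Since $Nm_N$ counts the stubs of each colour, $m_N$ is symmetric.

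For a finite set $F$ of types, the fraction of stars involving a type outside $F$ is at most $\sum_{\mathbf k\notin F}(1+k)p_N(\mathbf k)$. By (2) and Scheffé's lemma, this is uniformly small when $F$ is large. So all possible values of the $\sigma_N$ lie in one compact set, and every subsequence has a further subsequence along which
$$\sigma_N\to\sigma\quad\text{in law}.\tag{4}$$
The limit $\sigma$ may be random. Its central type has distribution $p$, and its $m$ is symmetric.

From now on we work along any subsequence satisfying (4). By Skorokhod's theorem we may take the convergence to be almost sure, drawing each wiring from its conditional law given $\sigma_N$.

## 3. Asymptotic graph statistics

The statistics used in [6] are the following conditional distributions, defined where the denominators are positive:
$$P(\{\mathbf q_t\}_{t=1}^k|\mathbf k)=\frac{\sigma(\mathbf k;\mathbf q_1,\dots,\mathbf q_k)}{p(\mathbf k)},\qquad P(\{\mathbf q_t\}_{t=1}^{k-1}|\mathbf q,\mathbf k)=\frac{k\,\sigma(\mathbf k;\mathbf q_1,\dots,\mathbf q_{k-1},\mathbf q)}{m(\mathbf k,\mathbf q)}.\tag{5}$$

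**Theorem 1.** *Assume (2) and (4), and let $\chi$ be the indicator of the support of $\sigma$. Almost surely, $\sigma$ is symmetric in $\mathbf q_1,\dots,\mathbf q_k$, and there are functions $\phi,\psi\ge0$ such that, for $p(\mathbf k)>0$ and $k\ge1$,*
$$P(\{\mathbf q_t\}_{t=1}^k|\mathbf k)=\frac{\chi(\mathbf k;\mathbf q_1,\dots,\mathbf q_k)}{Z(\mathbf k)}\prod_{t=1}^k\psi(\mathbf k,\mathbf q_t),\tag{6}$$
*where $Z(\mathbf k)$ is the normalising constant, and*
$$\psi(\mathbf k,\mathbf q)=Q(\mathbf k,\mathbf q)\phi(\mathbf q,\mathbf k),\tag{7a}$$
$$\phi(\mathbf k,\mathbf q)=\frac{k\,p(\mathbf k)}{c\,Z(\mathbf k)}\sum_{\mathbf q_1,\dots,\mathbf q_{k-1}}\chi(\mathbf k;\mathbf q_1,\dots,\mathbf q_{k-1},\mathbf q)\prod_{t=1}^{k-1}\psi(\mathbf k,\mathbf q_t).\tag{7b}$$

These are the product formula and saddle-point equations of [6, §3.1], with $\chi$ in place of the indicator of (3).

### 3.1. General calculation

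Given $\sigma$, build a random tree $T$ as follows. The star of the root has distribution $\sigma$. Each free stub, of colour $(\mathbf k,\mathbf q)$ say, is independently joined to stub $t$ of a new vertex with star $s$. The pair $(s,t)$ is chosen among those of colour $(\mathbf q,\mathbf k)$ with probability $\sigma(s)/m(\mathbf q,\mathbf k)$. Let $T_n$ be the part of $T$ up to depth $n$. It is finite and has countably many possible values.

Call a vertex $o$ of the graph *$n$-good* if the edges that meet the vertices at distance less than $n$ from $o$ form a tree. We denote that tree, with its stars and stub numbers, by $T_n(o)$.

**Lemma 1.** *Fix $n$ and condition on all the stars, so that $\sigma_N\to\sigma$ is a deterministic sequence. With probability tending to one, two independent uniform vertices are $n$-good and have disjoint trees. These trees converge in total variation to two independent copies of $T_n$.*

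*Proof.* Let $E$ be the set of wirings with the given stars that contain $r$ specified pairs, and suppose that it is non-empty. Let $h$ be a further stub, of colour $(\mathbf k,\mathbf q)$, at a vertex $x$. For any set $U$ of stubs of colour $(\mathbf q,\mathbf k)$ we claim that
$$\Pr(h\text{ is paired into }U\mid E)\ \ge\ \frac{|U|-2r-(k+1)q-(q+1)k}{N m_N(\mathbf q,\mathbf k)}.\tag{8}$$

Take a wiring in $E$ and a stub $g'\in U$. Let $g$ be the partner of $g'$, and let $h'$, at vertex $y$, be the partner of $h$. Discard $g'$ in any of three cases:

- it lies in a specified pair;
- its vertex is $x$ or a neighbour of $x$;
- the vertex of $g$ is $y$ or a neighbour of $y$.

These cases remove at most $2r$, $(k+1)q$ and $(q+1)k$ choices respectively. For any remaining choice, replace the pairs $hh',gg'$ by $hg',gh'$. The graph stays simple and no star changes, so we obtain a wiring in $E$ with $h$ paired into $U$. The new wiring and $h'$ determine the old wiring and $g'$. There are at most $Nm_N(\mathbf q,\mathbf k)$ possibilities for $h'$, which proves (8).

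Now fix two possible values of $T_n$, and expose the wiring from the two vertices, one stub at a time. When the next step requires $(s,t)$, let $U$ consist of the $t$-th stubs of the unvisited vertices with star $s$. Then $|U|=N\sigma_N(s)-O(1)$, and the right side of (8) tends to $\sigma(s)/m(\mathbf q,\mathbf k)$.

The probability of finding the two prescribed trees, disjointly, therefore has lower limit at least the product of their probabilities under $T_n$. These products sum to one, and the lemma follows. ∎

The product formula comes from switchings that do change the stars. A *piece* $f$ is either an admissible star or an ordered pair $(\mathbf k,\mathbf q)$ with $Q(\mathbf k,\mathbf q)>0$, viewed as a single edge. The *ends* of a star are its non-central vertices, and both vertices of a pair are ends.

An end of type $\mathbf q$, whose neighbour in the piece has type $\mathbf k$, receives the label $[\mathbf q,\bar{\mathbf k}]$. The centre of a star of type $\mathbf k$ receives the label $[\mathbf k]$. Let $\partial f$ be the formal sum of the labels in $f$, and $Q(f)$ the product of $Q$ over its edges. For a pair put $\sigma(f)=m(\mathbf k,\mathbf q)$. For a finite list $X$ of pieces put
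$$\partial X=\sum_{f\in X}\partial f,\qquad Q(X)=\prod_{f\in X}Q(f),\qquad\theta(X)=\prod_{f\in X}\frac{\sigma(f)}{Q(f)},$$
and define $\theta_N$ from $\sigma_N$ in the same way.

**Lemma 2.** *Almost surely, $\theta(X)=\theta(Y)$ whenever $\partial X=\partial Y$.*

*Proof.* There are countably many lists, so we may fix $X$ and $Y$. They have the same centre types and the same number of ends. Hence they have the same number $d$ of pieces and the same number of edges.

A wiring contains $N\sigma_N(f)$ copies of a piece $f$. A *placement* of $X$ is a choice of one copy of each piece in the list, such that the copies are disjoint and their vertices span no further edges. The degrees involved are bounded, so each copy meets or is adjacent to $O(1)$ others. By Lemma 1, only $o(N)$ vertices lie in triangles, in probability. The number $n_X$ of placements is therefore $O(N^d)$ and satisfies
$$N^{-d}\,n_X/Q(X)\to\theta(X)\quad\text{in probability}.\tag{9}$$

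Fix a label-preserving bijection between the vertices of $X$ and those of $Y$. Given a placement of $X$, use this bijection to re-pair its stubs in the pattern of $Y$. The graph stays simple, because the vertices span no other edges. Condition (3) is also preserved: the centres receive admissible stars, each end receives a neighbour with the same $\bar{\mathbf k}$ as before, and no other vertex is affected.

Among wirings obeying (3), this operation is a bijection from wirings with a marked placement of $X$ to wirings with a marked placement of $Y$. It multiplies the weight (1) by $(1+o(1))Q(Y)/Q(X)$, uniformly. It changes $O(1)$ stars, so it changes the bounded quantity $F_N=\theta_N(X)-\theta_N(Y)$ by $O(1/N)$. Consequently
$$\mathbb E\big[F_N\,n_X/Q(X)\big]=\mathbb E\big[F_N\,n_Y/Q(Y)\big]+o(N^d).$$
Dividing by $N^d$ and using (9) gives $\mathbb E\big[(\theta(X)-\theta(Y))^2\big]=0$. ∎

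*Proof of Theorem 1.* Symmetry is Lemma 2 applied to a star and a reordering of it.

Consider the rational vector space whose basis is the set of pieces with $\sigma(f)>0$. Extend $\partial$ and $\log\theta$ linearly to this space. After clearing denominators, an element of $\ker\partial$ is a difference of two lists, so Lemma 2 says that $\log\theta$ vanishes on $\ker\partial$. Hence $\log\theta=g\circ\partial$ for some $\mathbb Q$-linear real function $g$ on formal sums of labels.

Put $\phi(\mathbf q,\mathbf k)=c^{-1/2}e^{g[\mathbf q,\bar{\mathbf k}]}$ if $m(\mathbf k,\mathbf q)>0$, and $\phi(\mathbf q,\mathbf k)=0$ otherwise. Define $\psi$ by (7a). For stars, the identity $\theta=e^{g\circ\partial}$ is (6). For pairs it reads
$$m(\mathbf k,\mathbf q)=c\,\psi(\mathbf k,\mathbf q)\,\phi(\mathbf k,\mathbf q).$$
If $m(\mathbf k,\mathbf q)>0$, computing it from (6) and dividing by $c\,\psi(\mathbf k,\mathbf q)$ gives (7b). Otherwise both sides of (7b) vanish. ∎

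### 3.2. Case $L=1$

Here a type is a degree, condition (3) is automatic, and the label of an end records only its own degree.

**Proposition 1.** *Assume (2) and $L=1$. Then the whole sequence $\sigma_N$ converges in probability to a deterministic limit, and*
$$P(\{q_t\}_{t=1}^k|k)=\prod_{t=1}^k P(q_t|k),\qquad P(q|k)=\frac{m(k,q)}{k\,p(k)}.\tag{10}$$
*If moreover $Q>0$, then $m(k,q)=c\,Q(k,q)\phi(k)\phi(q)$, where $\phi(k)\sum_qQ(k,q)\phi(q)=k\,p(k)/c$.*

*Proof.* By Lemma 2, exchanging the $t$-th ends of two stars $s,s'$ of degree $k$ preserves $\sigma(s)\sigma(s')$. Summing over $s'$ shows that $q_t$ is independent of the other ends. Together with symmetry, this gives (10).

It remains to show that $m$ can take only one value. Suppose that $m\ne m'$ arise from two limits obeying Lemma 2. On two copies of the set of degrees, send flow $(m-m')^+(k,q)$ from $k$ in the first copy to $q$ in the second, and flow $(m-m')^-(k,q)$ in the opposite direction. This flow has finite total mass. It is conserved at every point, since $m$ and $m'$ have the same row and column sums.

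No flow leaves the set of points reachable from the head of a given arc, so none enters it. The arc therefore lies on a finite directed cycle. The forward and backward arcs of this cycle form lists $X$ and $Y$ with $\partial X=\partial Y$, and
$$\theta(X)>\theta'(X)=\theta'(Y)>\theta(Y)=\theta(X),$$
a contradiction. So all subsequential limits equal one deterministic distribution.

If $Q>0$, Lemma 2 gives $\theta(k,q)^2=\theta(k,k)\theta(q,q)$. Take $\phi(k)=(\theta(k,k)/c)^{1/2}$ and use $\sum_qm(k,q)=k\,p(k)$. ∎

## 4. The spectral density of constrained graphs

Let $\lambda_\varepsilon=\lambda-i\varepsilon$, with $\lambda$ real and $\varepsilon>0$. For a matrix $X$ write $\operatorname{Re}X=(X+X^*)/2$. Let $\mathcal D$ be the set of complex $M\times M$ matrices with $\operatorname{Re}X\succeq0$.

**Theorem 2.** *Assume (2) and (4).*

*(a) Almost surely, for every $\lambda$ and $\varepsilon>0$, there is exactly one family of probability laws $\Psi(\cdot|\mathbf q,\mathbf k)$ on $\mathcal D$, indexed by the pairs with $m(\mathbf k,\mathbf q)>0$, such that*
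$$\Psi(\cdot|\mathbf q,\mathbf k)=\text{law of }\Big(i(\lambda_\varepsilon-A)+\sum_{t=1}^{k-1}B_t\Delta_tB_t^T\Big)^{-1}.\tag{11}$$
*Here the $\mathbf q_t$ are drawn from $P(\{\mathbf q_t\}_{t=1}^{k-1}|\mathbf q,\mathbf k)$. Given these, $A\sim\nu$, $B_t\sim\mu$ and $\Delta_t\sim\Psi(\cdot|\mathbf k,\mathbf q_t)$ are independent.*

*(b) Define $\Psi_{\rm phys}(\cdot|\mathbf k)$ by the right side of (11) with $k$ terms, drawing the $\mathbf q_t$ from $P(\{\mathbf q_t\}_{t=1}^k|\mathbf k)$. Almost surely,*
$$\rho_\sigma(d\lambda)=\lim_{\varepsilon\to0^+}\frac1{\pi M}\Big[\operatorname{Re}\sum_{\mathbf k}p(\mathbf k)\int\operatorname{Tr}\Delta\;\Psi_{\rm phys}(d\Delta|\mathbf k)\Big]\,d\lambda\tag{12}$$
*exists as a weak limit of probability measures. The pair $(\sigma_N,\rho_N)$ converges in law to $(\sigma,\rho_\sigma)$.*

*In particular, if $\sigma$ is deterministic, then $\rho_N\to\rho_\sigma$ weakly in probability, and the mean spectral measure converges weakly to $\rho_\sigma$.*

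The limit in (12) is taken weakly because the spectrum may have atoms.

### 4.1. General calculation

We use repeatedly that, for a square matrix $X$,
$$\operatorname{Re}X\succeq\varepsilon\quad\Longrightarrow\quad\|X^{-1}\|_{\rm op}\le1/\varepsilon\quad\text{and}\quad\operatorname{Re}(X^{-1})\succeq0.\tag{13}$$
Indeed $|Xu|\,|u|\ge\operatorname{Re}u^*Xu\ge\varepsilon|u|^2$, and $\operatorname{Re}(X^{-1})=X^{-1}(\operatorname{Re}X)(X^{-1})^*$.

On a tree cut at depth $n$, a *boundary condition* assigns a matrix $\Delta_y\in\mathcal D$ to each vertex at depth $n$. Values at the other vertices are then computed towards the root by
$$\Delta_x=\Big(i(\lambda_\varepsilon-A_x)+\sum_{y\text{ child of }x}B_{xy}\Delta_yB_{xy}^T\Big)^{-1}.\tag{14}$$
By (13), the computed values lie in $\mathcal D$ and have operator norm at most $1/\varepsilon$.

Let $H=i(\lambda_\varepsilon-\mathcal C)$ and $R=H^{-1}$, with $M\times M$ blocks $R_{xy}$. Write $\|\cdot\|$ for the Frobenius norm, and put $\kappa=|\lambda_\varepsilon|+K$. Existence, uniqueness and convergence will all follow from the next inequality.

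**Lemma 3.** *For every realisation of $\mathcal C$ and every $n\ge3$,*
$$\frac1N\sum_{o\ n\text{-good}}\ \sup\|\Delta_o-R_{oo}\|^2\ \le\ \frac{4M\kappa^2(1+c_N)}{\varepsilon^4\,(n-2)},\tag{15}$$
*where the supremum is over all boundary conditions on $T_n(o)$.*

*Proof.* Fix $o$ and a boundary condition. Let $|x|$ denote the depth of $x$ and $x^-$ its parent. Restrict $H$ to the vertices of depth less than $n$. At each vertex $x$ of depth $n-1$, add $\sum_yB_{xy}\Delta_yB_{xy}^T$ to the diagonal block, the sum running over its children. Call the result $\tilde H$. Then $\operatorname{Re}\tilde H\succeq\varepsilon$, and block Gaussian elimination from the leaves gives $(\tilde H^{-1})_{oo}=\Delta_o$.

For $1\le r\le n-2$, cut off the $o$-th block column of $R$ at depth $r$:
$$u_x=R_{xo}\mathbf 1_{|x|\le r},\qquad v_x=(\tilde Hu)_x-\delta_{xo}I.$$
Since $HR=I$, we have $v_x=0$ for $|x|<r$. Clearly also $v_x=0$ for $|x|>r+1$. On the two remaining levels,
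$$v_x=\begin{cases}i(\lambda_\varepsilon-A_x)R_{xo}-iB_{xx^-}R_{x^-o},&|x|=r,\\ -iB_{xx^-}R_{x^-o},&|x|=r+1.\end{cases}$$
Now $R_{oo}-\Delta_o=(\tilde H^{-1}v)_o$, and a vertex $x$ has at most $k_x$ children. Hence
$$\varepsilon^2\|R_{oo}-\Delta_o\|^2\le\|v\|^2\le2\kappa^2\sum_{|x|\in\{r-1,r\}}(1+k_x)\|R_{xo}\|^2.$$
Averaging over $r$ counts each vertex at most twice, so
$$\sup\|R_{oo}-\Delta_o\|^2\le\frac{4\kappa^2}{\varepsilon^2(n-2)}\sum_{x=1}^N(1+k_x)\|R_{xo}\|^2.$$
Finally sum over $o$. By (13), $\sum_o\|R_{xo}\|^2\le M/\varepsilon^2$ for each $x$, which gives (15). ∎

*Proof of Theorem 2.* Condition on all the stars, and place independent blocks $A$ and $B$ on the vertices and edges of $T$. Lemma 1 extends to trees carrying these blocks, because the blocks are independent of the graph and $\mu$ is invariant under transposition.

*The boundary condition is forgotten.* Let $D_n$ be the diameter of the set of root values of $T_n$, as the boundary condition varies. These sets are uniformly bounded. They decrease with $n$, since a boundary condition at depth $n+1$ induces one at depth $n$. On $T_n(o)$ the diameter is at most $2\sup\|\Delta_o-R_{oo}\|$. Lemmas 1 and 3 therefore give $\mathbb ED_n^2=O(1/n)$, so $D_n\to0$ almost surely.

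The same holds when one branch at the root is deleted. Extend two boundary conditions on the smaller tree identically to the deleted branch. Let $\hat\Delta,\hat\Delta'$ be the root values without that branch, and $\Delta,\Delta'$ those with it. By (14), $\hat\Delta'^{-1}-\hat\Delta^{-1}=\Delta'^{-1}-\Delta^{-1}$, and so
$$\hat\Delta-\hat\Delta'=\hat\Delta\,\Delta^{-1}(\Delta-\Delta')\,\Delta'^{-1}\hat\Delta'.$$
For $n\ge2$ and a root of degree $k$, the norm of this is at most $\varepsilon^{-2}(\kappa+kK^2/\varepsilon)^2D_n$, which tends to zero.

*Existence and uniqueness.* Let $T^{\mathbf q,\mathbf k}$ be the tree formed by a vertex of type $\mathbf k$, whose parent has type $\mathbf q$, and its descendants. It is a countable mixture of trees of the kind just considered: condition $T$ on a root star $s$ with $\sigma(s)>0$, and delete one branch. Its root value therefore converges almost surely as $n\to\infty$, to a limit that does not depend on the boundary conditions. Call the law of this limit $\Psi(\cdot|\mathbf q,\mathbf k)$.

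By the symmetry of $\sigma$, the types of the root's children in $T^{\mathbf q,\mathbf k}$ have distribution $P(\{\mathbf q_t\}_{t=1}^{k-1}|\mathbf q,\mathbf k)$. Given these types, their subtrees are independent copies of the $T^{\mathbf k,\mathbf q_t}$. Passing to the limit in (14) gives (11).

Conversely, take any solution of (11) and draw the boundary values independently from it, according to the type of each boundary vertex and of its parent. By (11), the root value has the law prescribed by that solution, for every $n$. Letting $n\to\infty$ shows that the solution equals $\Psi$. This proves (a).

In the same way, the limiting root value $\Delta_\infty$ of $T$ has law $\sum_{\mathbf k}p(\mathbf k)\Psi_{\rm phys}(\cdot|\mathbf k)$.

*Convergence of the spectrum.* Let $f_n(o)$ be $\operatorname{Tr}\Delta_o$ computed on $T_n(o)$ with zero boundary condition, and put $f_n(o)=0$ if $o$ is not $n$-good. Define $f_n(T)$ likewise. These quantities are uniformly bounded. Lemma 1 gives the limits of the first two moments of $N^{-1}\sum_of_n(o)$, and shows that this average tends to $\mathbb Ef_n(T)$ in $L^2$. Lemmas 1 and 3 give
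$$\limsup_{N\to\infty}\ \mathbb E\,\frac1N\sum_o\big|\operatorname{Tr}R_{oo}-f_n(o)\big|=O(n^{-1/2}).$$
Also $\mathbb Ef_n(T)\to\mathbb E\operatorname{Tr}\Delta_\infty$ as $n\to\infty$. Together these yield, in probability,
$$\int\frac{\rho_N(dx)}{i(\lambda_\varepsilon-x)}=\frac{\operatorname{Tr}R}{NM}\ \longrightarrow\ \frac1M\,\mathbb E\operatorname{Tr}\Delta_\infty.\tag{16}$$

The measures $\rho_N$ lie in a fixed weakly compact set, because $\int x^2\rho_N(dx)\le K^2(1+c_N)$. A probability measure is determined by the transform in (16) at the points with $\lambda$ and $\varepsilon$ rational. So $\rho_N$ converges weakly in probability to a probability measure $\rho_\sigma$ whose transform is the right side of (16).

The real part of this transform, divided by $\pi$, is the density of $\rho_\sigma$ convolved with the Cauchy distribution of width $\varepsilon$. This gives (12). Removing the conditioning by bounded convergence proves (b). ∎

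### 4.2. Particular cases

For general $M$, equations (11) and (12) are those found in [6, §4.3] for graphs with communities. For $\mathcal C=C$, equation (11) becomes
$$\Psi(\cdot|\mathbf q,\mathbf k)=\sum_{\mathbf q_1,\dots,\mathbf q_{k-1}}P(\{\mathbf q_t\}_{t=1}^{k-1}|\mathbf q,\mathbf k)\int\prod_{t=1}^{k-1}\Psi(d\Delta_t|\mathbf k,\mathbf q_t)\ \delta_{1/(i\lambda_\varepsilon+\sum_t\Delta_t)},$$
which is the main equation of [6, §4.1].

If also $L=1$, Proposition 1 shows that the whole sequence $\rho_N$ has a deterministic limit under (2) alone. Put $\varphi(\cdot|k)=\sum_qP(q|k)\Psi(\cdot|k,q)$. The factorisation (10) then gives the equation of [6, §4.2],
$$\varphi(\cdot|k)=\sum_qP(q|k)\int\prod_{t=1}^{q-1}\varphi(d\Delta_t|q)\ \delta_{1/(i\lambda_\varepsilon+\sum_t\Delta_t)}.$$

## 5. Examples

The proofs above do not use this section. It shows why Theorem 1 contains $\chi$, and why $\sigma$ is allowed to be random. In both examples $L=2$ and $Q\equiv1$, so the graph is uniform among those that satisfy the constraints.

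### 5.1. No finite saddle point

Consider the tree on seven vertices in which one vertex is joined to a leaf, to a vertex carrying one leaf, and to a vertex carrying two leaves. Prescribe the types of $n$ disjoint copies of it. There are $n$ vertices of each of the types $(3,6)$, $(3,5)$, $(2,4)$ and $(1,2)$, and $3n$ of type $(1,3)$.

No degree exceeds three. So a vertex of type $(3,6)$ is adjacent to at most one leaf, and a vertex of type $(3,5)$ to at most two. These vertices must carry all $3n$ leaves of type $(1,3)$, so both bounds are always attained. Hence every vertex of type $(3,6)$ has neighbours of degrees $1$, $2$ and $3$.

Any product formula must then have $\psi((3,6),(2,4))>0$. Yet the admissible star with centre $(3,6)$ and three ends $(2,4)$ never occurs. Thus $\chi$ in (6) cannot be replaced by the indicator of (3).

### 5.2. A random limit

Take $3n$ vertices of type $\alpha=(3,7)$, and $n$ each of types $\beta=(2,6)$ and $\gamma=(4,8)$. Add $3n$ leaves of type $(1,3)$ and $2n$ of type $(1,4)$. Counting as above, each $\alpha$ carries exactly one leaf and each $\gamma$ exactly two. Removing the leaves gives a 2-regular graph in which every vertex has neighbours $\{\alpha,\alpha\}$ or $\{\beta,\gamma\}$.

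Suppose that $j$ vertices of type $\beta$ have neighbours $\{\alpha,\alpha\}$. Then so do $j$ of type $\gamma$, and $2j$ of type $\alpha$ have neighbours $\{\beta,\gamma\}$. The other vertices of type $\alpha$ form a 2-regular graph. The other vertices of types $\beta$ and $\gamma$ carry one perfect matching within each type and one between the types, so $n-j$ is even.

Let $t_r$ be the number of 2-regular graphs on $r$ labelled vertices, and put $b_r=4^{-r}\binom{2r}{r}$. Apart from a constant factor for the leaves, the number of graphs with a given $j$ is
$$\binom{3n}{2j}\binom nj^2\frac{(2j)!^2}{4^j}\;t_{3n-2j}\,\big((n-j-1)!!\big)^2(n-j)!\;=\;(3n)!\,n!^2\;b_j\,b_{(n-j)/2}\,\frac{t_{3n-2j}}{(3n-2j)!}.$$
Stirling's formula gives $b_r\sim(\pi r)^{-1/2}$, and it is classical that $t_r/r!\sim e^{-3/4}(\pi r)^{-1/2}$ [20]. So $j/n$ converges in law to the distribution on $(0,1)$ with density proportional to $[x(1-x)(3-2x)]^{-1/2}$. Since $\sigma_N(\beta;\alpha,\alpha)=j/(10n)$, the limit $\sigma$ is not deterministic.

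## 6. Conclusions

Under assumption (2), the spectral equations of [6] hold for every subsequential limit of the neighbourhood statistics, with or without communities. Switchings give the limiting tree and the product form of the statistics on their support. Inequality (15) then gives existence and uniqueness for the self-consistency equations and convergence of the spectrum. Since the boundary condition is arbitrary, the proof also shows that iterating (11) at fixed $\varepsilon>0$ converges from any initial laws on $\mathcal D$. This is the infinite-population form of the numerical method used in [6].

For $L=1$ the limit is always unique and deterministic. For $L\ge2$ we give no criterion for this, and Section 5.2 shows that a further condition is needed. Without one, the mean spectral measure converges along (4) to the average $\mathbb E\rho_\sigma$.
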